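# A SHORTER PROOF THAT A COMMON-STATE ADVANTAGE SURVIVES GRAPH FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two classifiers that are repeatedly refitted on a responsive graph drive it to different states. Theorem 1 of Anonymous (2027) bounds how much this separation can distort a comparison made on common states. We give a shorter, self-contained proof under the same hypotheses and with the same constants. *(i)* Everything needed about the fit follows from two inner products with its stationarity equation. This replaces a Hessian computation, a comparison of objective values, and a uniform gradient perturbation bound. *(ii)* One per-node disagreement probability controls both the training and the test labels. The final coupling and iteration are those of the original proof. Completing a square in the same calculation sharpens the theorem: the constants no longer involve the sizes of the data split, and the feature sensitivity improves from order $\lambda^{-3/2}$ to order $\lambda^{-1}$ as the ridge penalty $\lambda$ tends to zero.

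## 1 INTRODUCTION

A node classifier that guides decisions can change the data on which it is next trained. On a persistent graph these changes accumulate and spread to neighbors.

Consider a platform that uses representation $B$ and tests an alternative $A$ on its logged graph states. Even if $A$ has lower loss there, deploying $A$ would have produced other states. Anonymous (2027), henceforth *the source paper*, proves that $A$ remains better whenever its logged advantage exceeds an explicit quantity $C_T$.

**Where the work lies.** Most of that proof concerns the fit. Appendix C.1 of the source paper establishes strong convexity from the Hessian and bounds the coefficients by comparing objective values. Its Appendix D.2 bounds the change in the gradient over a ball, applies strong monotonicity, and then couples the two trajectories. We ask: *How much of this analysis of the training objective does the theorem need?*

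**Our contributions. (I) A proof from one equation.** The stationarity equation suffices. Multiplying it by the fit bounds the fit. Multiplying the difference of two such equations by the difference of the fits gives sensitivity and uniqueness together. No lemma of the source paper and no theorem on convex functions is used. **(II) A smaller bound.** A short addition replaces $C_T$ by a bound that is never larger and has simpler constants.

## 2 GRAPH FEEDBACK: THE MODEL

We restate the synthetic process of the source paper. Fix a graph on $n$ nodes, a training set $L$ of size $m\ge1$, and a test set $U$ of size $n_U\ge1$. The matrix $\mathbf N$ averages over neighbors and has zero rows at isolated nodes, so $\|\mathbf Nx\|_\infty\le\|x\|_\infty$. Fix $a,\varepsilon\in[0,1]$, $c,\lambda>0$, $\chi\in\{-1,+1\}$, and $b\in\mathbb R^n$. A state is a pair $s=(x,y)$ with

$$x\in\mathcal C:=\prod_{i=1}^n[b_i-c,b_i+c],\qquad y\in\{0,1\}^n.$$

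Write $\sigma(h)=(1+e^{-h})^{-1}$ and $\ell(h,y)=\log(1+e^h)-yh$. Angle brackets denote the training average $\langle f_i\rangle:=m^{-1}\sum_{i\in L}f_i$. Unmarked norms are Euclidean.

**Fitting and evaluation.** A representation $F$ assigns a vector $z_{F,i}(x)$ to each node. Immutable features, graph propagation, and the intercept are absorbed into this map. The fit, its logits, and its test loss are

$$w_F(s):=\arg\min_w\Big\{\big\langle\ell(z_{F,i}(x)^\top w,y_i)\big\rangle+\tfrac\lambda2\|w\|^2\Big\},\tag{1}$$

$$h_{F,i}(s):=z_{F,i}(x)^\top w_F(s),\qquad \mathcal R_F(s):=\frac1{n_U}\sum_{i\in U}\ell(h_{F,i}(s),y_i).$$

A minimizer exists because the objective is continuous and at least $\lambda\|w\|^2/2$. Its uniqueness is a special case of the calculation in Appendix A.1.

**Deployment.** Under $F$, the state $s_t=(x_t,y_t)$ evolves by

$$x_{t+1}=(1-a)x_t+a\big[b+\chi c\,(2\sigma(h_F(s_t))-\mathbf 1)\big],\tag{2}$$

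$$y_{i,t+1}=\mathbf 1\big\{\xi_{i,t}<(1-\varepsilon)y_{i,t}+\varepsilon q_{i,t}\big\},\qquad q_t=\sigma\big((\mathbf I+2\mathbf N)x_{t+1}-\mathbf Nx_t\big).\tag{3}$$

The $\xi_{i,t}$ are independent uniform variables on $[0,1]$, independent of the initial state $(b,y_0)$. The trajectories $s_t^A$ and $s_t^B$ share this initial state and these variables.

Equation (2) is a convex combination of two points of $\mathcal C$, so the features stay in $\mathcal C$. Each $s_t$ is determined by $y_0,\dots,y_t$, so all expectations below are finite sums.

## 3 ANALYSIS

We first state the theorem, then give the sharper constants, and finally compare the two proofs.

### 3.1 FROM COMMON STATES TO POLICY LOSS

As in the source paper, assume that for all nodes $i$ and all $x,\tilde x\in\mathcal C$,

$$\|z_{A,i}(x)\|\le R_z,\qquad \|z_{A,i}(x)-z_{A,i}(\tilde x)\|\le L_z\|x-\tilde x\|_\infty.\tag{4}$$

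No such condition is placed on $B$. The policy loss, the common-state advantage, and the logit mismatch are

$$J_T(F):=\frac1T\sum_{t=1}^T\mathbb E\,\mathcal R_F(s_t^F),\qquad \Gamma_T:=\frac1T\sum_{t=1}^T\mathbb E\big[\mathcal R_B(s_t^B)-\mathcal R_A(s_t^B)\big],$$

$$\nu_t:=\mathbb E\|h_A(s_t^B)-h_B(s_t^B)\|_\infty.$$

The constants are those of the source paper's Appendix D.2. With $W=\sqrt{2\log2/\lambda}$, put

$$H_x=WL_z+\frac{R_zL_z}{\lambda}\Big(1+\frac{R_zW}4\Big),\qquad H_y=\frac{R_z^2}{\lambda}\,\frac nm,\qquad H_0=R_zW\,\frac n{n_U}.\tag{5}$$

With $\eta=ac/2$, $M_x=1-a+\eta H_x$, and $M_y=\eta H_y$, put

$$\mathbf B=\begin{bmatrix}M_x&M_y\\ \varepsilon(3M_x+1)/4&1-\varepsilon+3\varepsilon M_y/4\end{bmatrix},\qquad \mathbf g=\begin{bmatrix}\eta\\3\varepsilon\eta/4\end{bmatrix},\qquad \mathbf c_*=\begin{bmatrix}H_x\\H_y+H_0\end{bmatrix},$$

$$C_T:=\frac1T\sum_{t=1}^T\mathbf c_*^\top\sum_{k=0}^{t-1}\mathbf B^{t-1-k}\mathbf g\,\nu_k.\tag{6}$$

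**Theorem 1** (Anonymous, 2027, Theorem 1)**.** *If (4) holds, then for every $T\ge1$,*

$$|J_T(A)-J_T(B)+\Gamma_T|\le C_T.$$

*In particular, $J_T(A)<J_T(B)$ whenever $\Gamma_T>C_T$.*

The proof is in Appendix A.1. For a random graph, one applies the bound conditionally and averages.

### 3.2 SHARPER CONSTANTS

**Corollary 1** (A bound free of the split sizes)**.** *Define $C_T'$ as in (6), with $H_x,H_y,H_0$ replaced throughout by*

$$H_x'=\frac{L_z}{\sqrt\lambda}+\frac{5R_zL_z}{4\lambda},\qquad H_y'=\frac{R_z^2}{\lambda},\qquad H_0'=\frac{R_z}{\sqrt\lambda}.$$

*If (4) holds, then $|J_T(A)-J_T(B)+\Gamma_T|\le C_T'\le C_T$.*

The proof is in Appendix A.2. Theorem 1 does not depend on it.

**Implications.** *(i)* The factors $n/m$ and $n/n_U$ are unnecessary. They equal $5/3$ and $5$ for a 60/20/20 split, and they diverge when the training or test fraction tends to zero. *(ii)* As $\lambda\to0$, $H_x'$ has order $\lambda^{-1}$, whereas $H_x$ has order $\lambda^{-3/2}$. *(iii)* Under (4), the order $\lambda^{-1}$ is optimal for the sensitivity of logits to features. Take two nodes, $L=\{1\}$, $y_1=1$, $b=0$, $c=R_z/L_z$, and scalar representations $z_1(x)=L_zx_1$ and $z_2(x)=R_z$. The fit satisfies $\lambda w=\sigma(-L_zx_1w)L_zx_1$, so the logit $h_2=R_zw$ has slope $R_zL_z/(2\lambda)$ at $x_1=0$.

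### 3.3 COMPARING THE TWO PROOFS

Table 1: Ingredients of the two proofs of Theorem 1.

| Task | Source paper (Appendices C.1 and D.2) | This paper (Appendix A.1) |
|---|---|---|
| Size of the fit | Comparison of objective values | Equation (7) times $w$ |
| Sensitivity of the fit | Gradient perturbation over a ball, then strong monotonicity | Difference of (7) times $\Delta w$ |
| Uniqueness of the fit | Hessian and strong convexity | Special case of the preceding row |
| Label discrepancies | Graph-wide average, converted separately to training and test averages | One per-node bound for both |
| Propagation in time | Coupling and iteration | Unchanged |

The sign of one square in Equation (8) does the work that the Hessian bound and strong monotonicity do in the original.

## 4 RELATED WORK

**Retraining and stability of regularized fits.** The model, Theorem 1, and the coupling recursion are due to Anonymous (2027), whose proof is the only earlier one we know. Perdomo et al. (2020, Theorem 3.5) control retraining by combining strong convexity with a gradient perturbation bound, and Brown et al. (2022) extend this to stateful environments. Margaryan & Gupta (2026) use the same two ingredients for feature perturbations in private learning. The inner products in our proof are standard a priori estimates. In particular, comparing two fits through their stationarity equations is familiar from the stability theory of kernel methods; see Steinwart & Christmann (2008, Chapter 5) and the related bounds of Bousquet & Elisseeff (2002).

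**Coupling and accumulated error.** Rudolf & Schweizer (2018) and Asadi et al. (2018) bound multistep discrepancies by propagated one-step errors. Tracking disagreement site by site goes back to Dobrushin and to Vaserstein (1969); see Rebeschini & van Handel (2014). Appendix D.3 of the source paper also uses componentwise discrepancies, for a separate comparison with a fixed classifier.

## 5 CONCLUSION

The transfer theorem follows from the stationarity equation of the fit and one coupled recursion. The same calculation removes the split sizes from the bound and improves its dependence on the ridge penalty.

**Limitations.** The simplification lies in the analysis of the fit and the treatment of labels. We retain the source paper's overall plan and claim no new general technique. Both $C_T$ and $C_T'$ can grow exponentially in $T$, and both require exact ridge-logistic refitting.

## 6 AI USE STATEMENT

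This paper, including its proofs, was written by an AI system. The proofs have not been checked in a proof assistant.

## A PROOFS FOR THE PERFORMANCE BOUNDS

### A.1 Proof of Theorem 1

**Step 1: Take two inner products with the stationarity equation.** Fit $A$ on two states $s$ and $\tilde s$, and drop the subscript $A$. A tilde marks quantities of the second fit, and $\Delta f:=f-\tilde f$. Put $d_x:=\|\Delta x\|_\infty$. The gradient of (1) vanishes at a minimizer, so

$$\lambda w=\langle r_iz_i\rangle,\qquad r_i:=y_i-\sigma(h_i)\in[-1,1].\tag{7}$$

With $u=(2y_i-1)h_i$ we have $r_ih_i=u/(1+e^u)\le1$. Multiplying (7) by $w$ therefore gives $\lambda\|w\|^2=\langle r_ih_i\rangle\le1$. Thus both fits have norm at most $\lambda^{-1/2}\le W$.

Write $\Delta h_i=\alpha_i+\delta_i$, where $\alpha_i:=z_i^\top\Delta w$ and $\delta_i:=\Delta z_i^\top\tilde w$. By (4), $|\alpha_i|\le R_z\|\Delta w\|$ and $|\delta_i|\le WL_zd_x$. Since $0\le\sigma'\le1/4$, the mean value theorem gives $\Delta r_i=\Delta y_i-\kappa_i(\alpha_i+\delta_i)$ with $\kappa_i\in[0,1/4]$. Subtracting the two copies of (7) gives $\lambda\Delta w=\langle\tilde r_i\Delta z_i+\Delta r_i\,z_i\rangle$, and multiplying by $\Delta w$ gives

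$$\lambda\|\Delta w\|^2=\big\langle\tilde r_i\,\Delta z_i^\top\Delta w+\Delta y_i\,\alpha_i-\kappa_i\alpha_i(\alpha_i+\delta_i)\big\rangle.\tag{8}$$

(This identity holds for any representation. When $s=\tilde s$, its right side is $-\langle\kappa_i\alpha_i^2\rangle\le0$, so the minimizer is unique.)

Discard $-\kappa_i\alpha_i^2$. What remains on the right is at most $\big(L_zd_x+R_z\langle|\Delta y_i|\rangle+\tfrac14R_zWL_zd_x\big)\|\Delta w\|$, so the expression in parentheses bounds $\lambda\|\Delta w\|$. Insert this in $|\Delta h_i|\le R_z\|\Delta w\|+WL_zd_x$, and note that $|\tilde h_i|\le R_zW$. Since $m,n_U\le n$,

$$\|\Delta h\|_\infty\le H_xd_x+H_y\langle|\Delta y_i|\rangle,\qquad\|\tilde h\|_\infty\le H_0.\tag{9}$$

**Step 2: Follow the two trajectories.** Apply (9) to $s=s_t^A$ and $\tilde s=s_t^B$, and let

$$D_t:=\mathbb E\|\Delta x_t\|_\infty,\qquad P_t:=\max_i\Pr(y_{i,t}^A\ne y_{i,t}^B).$$

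The average of $|\Delta y_{i,t}|$ over either $L$ or $U$ has expectation at most $P_t$. We obtain

$$\begin{aligned}
D_{t+1}&\le(1-a)D_t+\eta\,(H_xD_t+H_yP_t+\nu_t),\\
P_{t+1}&\le(1-\varepsilon)P_t+\tfrac\varepsilon4(3D_{t+1}+D_t),\\
\mathbb E|\mathcal R_A(s_t^A)-\mathcal R_A(s_t^B)|&\le H_xD_t+(H_y+H_0)P_t,
\end{aligned}\tag{10}$$

for the following reasons.

- The update (2) is $\eta$-Lipschitz in the deployed logits, and these differ by $\Delta h+[h_A(s_t^B)-h_B(s_t^B)]$.
- Given the past, node $i$ disagrees at time $t+1$ exactly when $\xi_{i,t}$ falls between its two thresholds in (3). Their distance is at most $(1-\varepsilon)|\Delta y_{i,t}|+\frac\varepsilon4(3\|\Delta x_{t+1}\|_\infty+\|\Delta x_t\|_\infty)$.
- Since $|\partial_h\ell|\le1$ and $\partial_y\ell=-h$, the loss at node $i$ changes by at most $|\Delta h_i|+|\tilde h_i||\Delta y_i|$.

Put $\mathbf d_t=(D_t,P_t)^\top$. Substituting the first line of (10) into the second gives $\mathbf d_{t+1}\le\mathbf B\mathbf d_t+\mathbf g\nu_t$. As $\mathbf d_0=0$ and $\mathbf B$ has nonnegative entries, $\mathbf d_t\le\sum_{k<t}\mathbf B^{t-1-k}\mathbf g\nu_k$. Finally, the terms $\mathcal R_B(s_t^B)$ cancel between $J_T(B)$ and $\Gamma_T$, so the third line gives

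$$|J_T(A)-J_T(B)+\Gamma_T|=\Big|\frac1T\sum_{t=1}^T\mathbb E\big[\mathcal R_A(s_t^A)-\mathcal R_A(s_t^B)\big]\Big|\le\frac1T\sum_{t=1}^T\mathbf c_*^\top\mathbf d_t\le C_T.\qquad\square$$

### A.2 Proof of Corollary 1

**Step 1: Complete the square.** The bound $\|\tilde w\|\le\lambda^{-1/2}$ gives $\|\tilde h\|_\infty\le H_0'$ and $|\delta_i|\le L_zd_x/\sqrt\lambda$. In (8), keep the square and use

$$-\kappa_i\alpha_i(\alpha_i+\delta_i)=\kappa_i\big[\delta_i^2/4-(\alpha_i+\delta_i/2)^2\big]\le\delta_i^2/16.$$

Set $v=\lambda\|\Delta w\|$, $p=L_zd_x+R_z\langle|\Delta y_i|\rangle$, and $\beta=L_zd_x/4$. Multiplying (8) by $\lambda$ gives $v(v-p)\le\beta^2$, which forces $v\le p+\beta$. Hence

$$|\Delta h_i|\le R_zv/\lambda+|\delta_i|\le H_x'd_x+H_y'\langle|\Delta y_i|\rangle.$$

Thus (9) holds with the primed constants. Step 2 of Appendix A.1 uses nothing else about them, so it yields the bound $C_T'$.

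**Step 2: Compare the constants.** The inequalities $H_y'\le H_y$ and $H_0'\le H_0$ are immediate from (5). Put $\rho=R_z/\sqrt\lambda$ and $\omega=\sqrt{2\log2}>17/16$. Then

$$H_x-H_x'=\frac{L_z}{\sqrt\lambda}\Big(\omega-1-\frac\rho4+\frac{\omega\rho^2}4\Big)\ge\frac{L_z}{\sqrt\lambda}\Big(\frac14-\frac\rho2\Big)^2\ge0.$$

Expression (6) is a polynomial in $H_x,H_y,H_0$ with nonnegative coefficients, so $C_T'\le C_T$. $\square$
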